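# Self-Enforcing Reciprocation in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** People return favors, and they also pass them on to third parties. Polevoy, de Weerdt and Jonker modeled this by making each action a convex combination of the agent's kindness and the actions she has received. We ask how much rational agents lose by restricting themselves to such rules. We consider patient agents on a known directed network, with linear costs and benefits, each observing only her own interactions. Kindness and coefficients may depend on the partners and vary periodically, and memory is finite. We prove that the utilities of every pure Nash equilibrium of the repeated game, and of every Nash equilibrium if the network is undirected, are approximated arbitrarily well by reciprocation rules. These rules are optimal after every history and recover exponentially fast from deviations. A variant approximates the same utilities in Nash equilibrium when actions are perceived through arbitrarily weak independent binary signals. For constant coefficients, we show that reacting to a weighted neighborhood average protects full cooperation against all groups whenever any strategies do, boundary cases aside. Deciding whether constant coefficients can protect it against individuals is NP-hard.

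## 1 Introduction

Colleagues, neighbors and peers in a file-sharing system help each other over long periods, and each usually knows only how she herself has been treated. To advise or design such agents, we need rules of conduct that recover from mistakes and that nobody gains by breaking.

Polevoy, de Weerdt and Jonker [1] proposed a rule that averages an agent's kindness, her partner's last action and her neighborhood's last actions. They studied its convergence. They left open the game in which agents choose their parameters, and the relation of the rule to extensive-form games. Their sequel [2] concentrates on two agents.

Earlier work on incentives falls into two groups. The first considers simple rules. Two agents can sustain cooperation by linear reactions [3, 4]. Passing favors on, known as upstream or generalized reciprocity, can sustain it on a ring [5] and in a well-mixed population [6]. However, it is usually considered a weak mechanism [7], and a study of general networks found it unlikely to support cooperation [8].

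The second group allows arbitrary strategies and proves folk theorems on networks, in Nash equilibrium [9] or, using explicit messages, with sequential rationality [10, 11]. These strategies run protocols that detect deviations and spread the news.

We show that, for exchanging help among patient agents, rules of the first kind are enough. An agent never has to identify a deviator or switch to a punishment phase. She only averages her kindness with what she has received, with nonnegative weights.

**Example 1.** Colleagues 1 and 2 are experienced, and 3 is a novice. Each can help both others. A unit of help costs 1 to give, except that it costs the novice 13. Help between 1 and 2 is worth 3 to its receiver, help from 1 to the novice is worth 5, and all other help is worth 1. It is best that 1 and 2 help each other and that 1 teaches the novice. This yields the utilities $(1,2,5)$, with total 8. But the novice cannot repay her teacher, and colleague 2 never sees the teaching.

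Section 2 defines the model, and Section 3 recalls the case of two agents. Section 4 proves the main result, Theorem 1: periodic reciprocation approximates the utilities of every pure equilibrium, and of every equilibrium on an undirected network, while being optimal after every history. In Example 1, it approaches the total 8. Section 5 treats constant coefficients, which yield at most 4 in the example, and Section 6 treats noisy perception.

## 2 Modeling Reciprocation

### 2.1 Basic

Let $G=(N,E)$ be a finite directed graph without loops, with at least two agents. On an edge $e=(i,j)$, the *sender* $i$ acts on the *receiver* $j$. We write $\mathrm{In}(i)$ and $\mathrm{Out}(i)$ for the edges entering and leaving $i$. We call $G$ *undirected* if the reverse of every edge is an edge, as in [1].

At each time $t=0,1,\dots$, the senders simultaneously choose actions $x_e(t)\in[0,1]$. A unit on $e$ costs its sender $c_e>0$ and gives its receiver $b_e>0$. For $x\in\mathbb R^E$, put
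$$u_i(x)=\sum_{f\in \mathrm{In}(i)}b_fx_f-\sum_{e\in \mathrm{Out}(i)}c_ex_e .$$
Given a discount factor $\delta\in(0,1)$, the *outcome* of a strategy profile is $\bar x=(1-\delta)\sum_t\delta^t\,\mathbb E\,x(t)$, and $i$'s utility is $u_i(\bar x)$.

The graph and the numbers $b,c,\delta$ are commonly known. An agent observes only the actions on her own edges, and there is no other communication. A strategy may use all her observations, and may randomize privately.

### 2.2 Reciprocation

**Definition 1.** Agent $i$ follows a *reciprocation rule* of period $P$ if, for every $e\in\mathrm{Out}(i)$,
$$x_e(t)=\Big(1-\sum_{f,s}r_{e,f}(t,s)\Big)k_e(t)+\sum_{f,s}r_{e,f}(t,s)\,x_f(t-s).$$
The sums run over $f\in\mathrm{In}(i)$ and finitely many lags $s\ge1$. The kindness $k_e(t)$ lies in $[0,1]$. The coefficients $r_{e,f}(t,s)$ are nonnegative and sum to less than 1. Both are $P$-periodic in $t$. Actions at negative times are taken to be 1.

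**Definition 2.** A strategy profile is *self-enforcing* if, after every finite history, each agent's continuation is a best response to the others' continuations, even if she is told the whole history.

Deviations are unrestricted. Such a profile is a belief-free equilibrium [12], so it is sequentially rational whatever the agents believe about the rest of the network.

### 2.3 Clarifications

Apart from its first action, the synchronous *fixed* attitude of [1], with $r_i+r_i'<1$, is the case of period 1 and lag 1. There, $k_e=k_i$, every incoming edge has weight $r_i'/d(i)$, where $d(i)$ is the degree, and the reverse of $e$ has additional weight $r_i$. We allow unequal weights. We also allow partner-dependent kindness, longer memory and changing coefficients, all three of which are suggested in [1].

The following notion says when help can be enforced.

**Definition 3.** A *turn* is a pair $(f,e)$ of consecutive edges of a simple directed cycle, possibly of length 2. An outcome $x\in[0,1]^E$ is *backed* if there are numbers $\mu(f,e)\ge0$, one for each turn, such that
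$$\sum_f\mu(f,e)=c_ex_e\quad\text{for all }e,\qquad \sum_e\mu(f,e)\le b_fx_f\quad\text{for all }f.$$
Let $V=\{u(x): x\text{ is backed}\}$.

A pair $f\in\mathrm{In}(i)$, $e\in\mathrm{Out}(i)$ is a turn exactly when the receiver of $e$ can reach the sender of $f$ in $G-i$. On an undirected graph, an outcome is therefore backed if and only if each $i$ at least breaks even with each component of $G-i$. The best outcome of Example 1 is backed.

## 3 Pairwise Interaction

We recall the known solution for two agents [3]. Assume $c_{12}<\delta b_{21}$, and let agent 2 play
$$x_{21}(t)=(1-r_2)k_2+r_2\,x_{12}(t-1),\qquad r_2=\frac{c_{12}}{\delta b_{21}}.$$
Every unit that agent 1 gives brings back exactly its cost, so all her continuations are optimal. If the symmetric condition holds and agent 1 acts likewise, the profile is self-enforcing.

One coefficient per agent does not suffice even on a directed triangle. Let $\beta_i$ be the ratio of $i$'s cost to her benefit. Indifference requires $\delta^2r_2r_3=\beta_1$ and the two analogous equations. These force $\delta^2r_1^2=\beta_2\beta_3/\beta_1$, which exceeds 1 when $\beta_1$ is small. We shall therefore keep several accounts on each edge.

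## 4 Multi-Agent Interaction

**Theorem 1.** *Consider any directed graph with positive costs and benefits.*

*(a) For every $\delta$, the utilities of every pure Nash equilibrium lie in $V$. If $G$ is undirected, this holds for every Nash equilibrium.*

*(b) For every $v\in V$ and $\varepsilon>0$, and every $\delta$ close enough to 1, some self-enforcing profile of reciprocation rules has utilities within $\varepsilon$ of $v$. After any history, its actions return exponentially fast to their original periodic pattern.*

*If $b_e>c_e$ for all $e$, then in (b) the outcome itself can be made to approximate any given backed outcome.*

Consequently, as $\delta\to1$, the best social welfare of self-enforcing reciprocation tends to the maximum of $\sum_e(b_e-c_e)x_e$ over the backed outcomes. This is a linear program of polynomial size.

The substance is part (b). We first reduce it to a finite system of equations. We then solve that system for special outcomes, called chains, and finally decompose a backed outcome into chains.

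### 4.1 Channels

A *channel* stands for a share of the time on an edge. It inherits the edge's sender, receiver, cost and benefit.

Let $Q$ be a finite set of channels. Let $W$ be a nonnegative $Q\times Q$ matrix of spectral radius less than 1, such that $W_{qp}>0$ only if the sender of $q$ is the receiver of $p$. In that case, we say that $q$ *reacts to* $p$.

Suppose that agent $i$ receives $p$ and sends $q$. The *return* $S_{pq}$ is the sum of the products $W_{q_0q_1}\cdots W_{q_{l-1}q_l}$ over all sequences $p=q_0,\dots,q_l=q$ in which only $q_l$ is sent by $i$. If $A$ is the set of channels that $i$ sends and $O=Q\setminus A$, then
$$S_{pq}=\big((I-W_{OO})^{-1}W_{OA}\big)_{pq}.\tag{1}$$
For all other pairs, put $S_{pq}=0$.

**Definition 4.** A *scheme* consists of such $Q$ and $W$, with all row sums less than 1, and of *widths* $w_q>0$ satisfying
$$c_qw_q=\sum_p b_pw_pS_{pq}\qquad\text{for all }q\in Q.\tag{2}$$
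Its *load* is the vector $y$, where $y_e$ is the total width of the channels on $e$.

We can scale widths and take disjoint unions of schemes. Hence the loads, including the zero load of the empty scheme, form a convex cone.

**Lemma 1.** *Let a scheme have load $y\in[0,1]^E$, and let $\varepsilon>0$. For every $\delta$ close enough to 1, some self-enforcing profile of reciprocation rules has an outcome within $\varepsilon$ of $y$ and recovers exponentially fast from any history.*

*Proof.* Divide time into rounds of $P$ slots. Give channel $q$ a set $T_q\subseteq\{0,\dots,P-1\}$ of $\lfloor Pw_q\rfloor$ slots, with disjoint sets for channels on the same edge. Put
$$h_q=\frac1{w_q}\sum_{t\in T_q}\delta^t,\qquad \widetilde W_{qp}=\delta^{-P}\,W_{qp}\,\frac{h_p}{h_q}.$$
Take $P$ large, and then $\delta$ close to 1. Then every $h_q/P$ is close to 1, so the row sums of $\widetilde W$ are at most some $\rho<1$ that depends only on $W$.

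Define the *shortfall* of a channel $q$ on edge $e$ in round $\tau$ by
$$z_q(\tau)=\frac1{h_qw_q}\sum_{t\in T_q}\delta^t\big(1-x_e(\tau P+t)\big)\in[0,1],\qquad z_q(-1)=0 .$$
In every slot of $q$ in round $\tau$, the sender plays $1-\sum_p\widetilde W_{qp}z_p(\tau-1)$. In unassigned slots she plays 0. This is a reciprocation rule, with kindness 1 in the assigned slots and 0 in the others.

Without deviations, all shortfalls vanish. The outcome on $e$ is then $\frac{1-\delta}{1-\delta^P}\sum_{q\text{ on }e}h_qw_q$, which is close to $y_e$. After any history, each full round without deviations multiplies the largest shortfall by at most $\rho$.

It remains to check incentives. For an arbitrary play, let $\xi_q(\tau)=z_q(\tau)-\sum_p\widetilde W_{qp}z_p(\tau-1)$. This is a weighted average of the sender's departures from her rule. Put
$$Z_q=h_q\sum_{\tau\ge0}\delta^{\tau P}z_q(\tau),\qquad \Xi_q=h_q\sum_{\tau\ge0}\delta^{\tau P}\xi_q(\tau).$$
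The definition of $\widetilde W$ gives $Z=WZ+\Xi$.

Fix a history and an agent $i$, and let all the others follow their rules from then on. For every $q$ not sent by $i$, the history determines $\Xi_q$. By (1), each channel $p$ received by $i$ therefore satisfies $Z_p=\sum_qS_{pq}Z_q+\text{const}$, where the constant does not depend on her continuation. Up to another such constant, her utility divided by $1-\delta$ is
$$\sum_{q\text{ sent by }i}c_qw_qZ_q\;-\sum_{p\text{ received by }i}b_pw_pZ_p\;-\;(\text{her discounted cost in unassigned slots}).$$
By (2), the difference of the two sums is constant. Her rule spends nothing in unassigned slots, so it is optimal. ∎

### 4.2 Chains

Join two edges if they form a turn, and call the resulting connected classes of edges *clusters*. Every turn lies on a cycle all of whose consecutive pairs are turns. Hence, in a cluster that contains a turn, a nonempty sequence of turns leads from any edge to any edge.

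A simple cycle is *profitable* if the product $\beta$ of $c_e/b_e$ over its edges is less than 1.

**Definition 5.** A *chain* is a sequence of edges $e_1,\dots,e_K$, repetitions allowed, in which every consecutive pair is a turn and, for a specified $m<K$, the edges $e_1,\dots,e_m$ form a profitable cycle. Write $b_k,c_k$ for the values on $e_k$, and define amounts $g_k$ by
$$g_m=1,\qquad c_1g_1=\beta b_m,\qquad c_{m+1}g_{m+1}=(1-\beta)b_m,\qquad c_{k+1}g_{k+1}=b_kg_k\quad(k\ne m).$$
The *flow* of the chain is $\sum_kg_k\mathbf 1_{e_k}$.

These equations are consistent by the definition of $\beta$. The cycle produces a surplus, and the rest of the chain passes it on.

**Lemma 2.** *The flow of every chain is a limit of loads of schemes.*

We shall make each gift react to the next gift in the chain, through narrow relay channels. The difficulty is that relays are themselves help. They have costs and benefits, so they too must satisfy (2) exactly. Winding $m-1$ times around the cycle resolves this.

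*Proof.* Let $H$ be the cluster of the chain. We build a system that depends on a small $\eta\ge0$ and is a scheme for $\eta>0$.

*The spiral.* Let $L=m(m-1)$. For $l\in\mathbb Z_L$, put a channel $\sigma_l$ on the cycle edge $e_l$, reading indices of cycle edges modulo $m$. Let $\sigma_l$ react to $\sigma_{l-1}$ with coefficient $\theta_l$, where
$$\theta_l=1-\eta\quad(l\neq0),\qquad \theta_0=\beta(1-\eta)^{1-L}.$$
Thus $\prod_l\theta_l=\beta$.

No channel added below will react to the spiral, so returns to spiral channels arise only within the spiral. Since the cycle is simple, the first of $\sigma_{l-1},\sigma_{l-2},\dots$ sent by the receiver of $\sigma_l$ is $\sigma_{l-m+1}$. On the spiral, (2) therefore reads
$$c_{\sigma_{l-m+1}}\,w_{\sigma_{l-m+1}}=b_{\sigma_l}\,\theta_l\theta_{l-1}\cdots\theta_{l-m+2}\;w_{\sigma_l}.\tag{3}$$

These equations split into $m-1$ cyclic systems, one for each residue class modulo $m-1$. Each class has one channel on each edge of the cycle, and its equations use every $\theta_l$ exactly once. Going around a class thus multiplies the width by $\beta^{-1}\prod_l\theta_l=1$. So every class has a positive solution, and the classes can be scaled independently.

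Choose $w_{\sigma_0}=1$ and $w_{\sigma_l}=\eta$ for $1\le l\le m-2$. At $\eta=0$, equation (3) gives the class of $\sigma_0$ the widths $g_1,\dots,g_m$, and all other spiral channels the width 0.

*The tail.* Put $\gamma_m=\sigma_0$, and add the following new channels, which form the tail $\mathcal T$:

- a channel $\gamma_k$ on $e_k$, for each $m<k\le K$;
- for each $m\le k<K$, a *relay* on every other edge of a chosen simple cycle through the turn $(e_k,e_{k+1})$;
- one *spare* channel on each edge of $H$.

First let $\eta=0$. On the $k$th chosen cycle, the channels appear in the order $\gamma_{k+1}$, the relays, $\gamma_k$. Let each of them, except $\gamma_{k+1}$, react to its predecessor in this order. All these coefficients are 1, except that the one of $\gamma_m$ is $1-\beta$. The spare channels and $\gamma_K$ react to nothing.

For $\eta>0$, change the coefficient $1-\beta$ to $1-\eta-\theta_0$, which is positive for small $\eta$. Multiply the row of each tail channel by $1-2\eta$, and spread an additional weight $\eta$ evenly over all the tail channels that its sender receives. Such channels exist, thanks to the spares. All row sums are now at most $1-\eta$.

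*The widths of the tail.* Let $M_{qp}=b_pS_{pq}/c_q$ for $p,q\in\mathcal T$, and let $a_q=\sum_lb_{\sigma_l}w_{\sigma_l}S_{\sigma_lq}/c_q$. On the tail, (2) reads
$$w_{\mathcal T}=Mw_{\mathcal T}+a.\tag{4}$$

At $\eta=0$, the reactions within the tail are acyclic. Hence $M$ is nilpotent, and $W$ has spectral radius $\beta^{1/L}<1$. By (1), $M$ and $a$ are continuous at $\eta=0$. For small $\eta$, equation (4) therefore has the unique solution $w_{\mathcal T}=\sum_{j\ge0}M^ja$, which is continuous at $\eta=0$.

We evaluate it at $\eta=0$. Among the spiral channels of positive width, only $\sigma_0$ has a return in the tail, namely $S_{\sigma_0\gamma_{m+1}}=1-\beta$. For $m<k<K$, the only return of $\gamma_k$ is $S_{\gamma_k\gamma_{k+1}}=1$, because the receiver of $\gamma_k$ sends none of the relays between them. The channel $\gamma_K$ has no return. So the solution gives each $\gamma_k$ the width $g_k$, and all relays and spares the width 0. Hence the load tends to the flow of the chain as $\eta\to0$.

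Finally, let $\eta>0$. Then $a_{\gamma_{m+1}}>0$. Moreover, $M_{qp}>0$ whenever the edges of the tail channels $p$ and $q$ form a turn: we can go from $p$ backwards around a simple cycle to $q$, through spare channels. Turns lead from any edge of $H$ to any edge of $H$, and each edge carries a spare. Therefore $\sum_jM^ja$ is strictly positive, and we have a scheme. ∎

### 4.3 Decomposition

Let $x^H$ denote the restriction of $x$ to a cluster $H$, extended by zeros. If $x$ is backed, then so is $x^H$.

**Lemma 3.** *Let $x$ be backed. If $H$ contains a profitable cycle, then $x^H$ lies in the closed convex cone generated by the flows of the chains in $H$. Otherwise, $u(x^H)=0$.*

*Proof.* Assume that $H$ contains a profitable cycle. By separation, it suffices to show that $\pi\cdot x^H\ge0$ for every vector $\pi$ that satisfies $\pi\cdot y\ge0$ for all flows $y$ of chains in $H$.

Every $e\in H$ is the last edge of some chain. Let $\psi_e$ be the infimum of $\pi\cdot y/(b_Kg_K)$ over the chains that end with $e$. Then $0\le\psi_e<\infty$. If $(f,e)$ is a turn, we can append $e$ to any chain that ends with $f$, with the amount $b_fg_K/c_e$. This gives
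$$b_e\psi_e\le c_e\psi_f+\pi_e .$$
Multiply by $\mu(f,e)/c_e$ and sum over the turns in $H$. By Definition 3,
$$\sum_{e\in H}b_ex_e\psi_e\le\sum_{f\in H}b_fx_f\psi_f+\pi\cdot x^H,$$
so $\pi\cdot x^H\ge0$.

If $H$ contains no profitable cycle, it has no negative cycle for the lengths $\log(c_e/b_e)$. Shortest-path potentials then give numbers $\lambda_i>0$ with $\lambda_jb_e\le\lambda_ic_e$ for every $e=(i,j)\in H$. Hence $\sum_i\lambda_iu_i(x^H)\le0$. Every $u_i(x^H)$ is nonnegative, since $x^H$ is backed, so all of them vanish. ∎

We are ready to prove the theorem.

*Proof of Theorem 1.* (a) Fix an equilibrium, an agent $i$ and a set $B\subseteq\mathrm{Out}(i)$. Let $R$ consist of the receivers of $B$ and all the agents they can reach in $G-i$. The edges from $R$ to $i$ are exactly those that form a turn with some edge of $B$. We claim that
$$\sum_{e\in B}c_e\bar x_e\le\sum_{f\text{ from }R\text{ to }i}b_f\bar x_f.\tag{5}$$

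If the equilibrium is pure, let $i$ play 0 on $B$ and keep her equilibrium sequence of actions on her other edges. No agent outside $R\cup\{i\}$ receives an edge from $R$ or an edge of $B$. By induction on time, these agents act as before. So $i$ saves the left side of (5) and loses at most the right side.

If $G$ is undirected, the members of $R$ interact only with each other and with $i$. Let $i$ play 0 towards $R$ and privately simulate her equilibrium interaction with $R$. Towards the others, she acts as her equilibrium strategy prescribes for the simulated and real observations together. The distribution of play with the others is unchanged, so (5) follows again.

The supply–demand theorem [13] says that demands in a bipartite graph can be met if the demand of every set is at most the supply of its neighbors. For the demands $c_e\bar x_e$ and the supplies $b_f\bar x_f$, this condition is (5). Thus $\bar x$ is backed.

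(b) Let $v=u(x)$ with $x$ backed. Let $x'$ be the sum of $x^H$ over the clusters that contain a profitable cycle. By Lemma 3, $u(x')=v$. By Lemmas 2 and 3, $x'$ is a limit of loads of schemes. After scaling these loads down slightly, we may assume they lie in $[0,1]^E$. Lemma 1 now gives the required rules.

If $b_e>c_e$ for all $e$, every cycle is profitable. Since $x$ vanishes on the edges that lie on no cycle, $x'=x$. ∎

## 5 Constant Coefficients

Periodicity cannot be dropped from Theorem 1. In Example 1, consider a Nash equilibrium of reciprocation rules of period 1. Let agent 1 stop teaching, while keeping her equilibrium actions on agent 2. No action increases, since the coefficients are nonnegative. Agent 2's coefficients are constant and sum to less than 1, so $\bar x_{21}$ falls by at most $\bar x_{32}$. Equilibrium therefore requires $\bar x_{13}\le3\bar x_{32}+\bar x_{31}$, and the social welfare is
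$$2(\bar x_{12}+\bar x_{21})+4\bar x_{13}-12(\bar x_{31}+\bar x_{32})\le4 .$$

Constant coefficients do suffice for a different goal. *Full cooperation* means that all actions are 1. Call a profile *group-proof* if no set of agents can increase the sum of its utilities by a joint deviation chosen at time 0. For $U\subseteq N$, let $c^{\rm out}(U)$ be the total cost of the edges leaving $U$, and $b^{\rm in}(U)$ the total benefit of the edges entering it.

**Theorem 2.** *If some group-proof profile yields full cooperation, then*
$$c_e\le b_e\ \text{ for all }e,\qquad c^{\rm out}(U)\le b^{\rm in}(U)\ \text{ for all }\emptyset\ne U\subsetneq N.\tag{6}$$
*Conversely, if all these inequalities are strict, there are weights $a_f>0$, summing to 1 on each $\mathrm{In}(i)$, such that the rules*
$$x_e(t)=(1-r')+r'\sum_{f\in\mathrm{In}(i)}a_f\,x_f(t-1),\qquad e\in\mathrm{Out}(i),$$
*with $r'<1$, yield full cooperation and are group-proof whenever $\delta r'$ is close enough to 1.*

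These are fixed agents of [1] with kindness 1, no direct reciprocation, and a weighted neighborhood average.

*Proof.* If $c_e>b_e$, the set $N$ gains by dropping $e$. If $c^{\rm out}(U)>b^{\rm in}(U)$, the set $U$ gains by helping only its own members.

Now let (6) be strict. Then $G$ is strongly connected, and (6) still holds for the costs $c/\theta$, for some $\theta<1$. Hoffman's theorem [13] says that a circulation between given lower and upper bounds exists if the bounds are ordered on each edge and, for each set, the lower bounds leaving it sum to at most the upper bounds entering it. So there is a circulation $\phi$ with $c/\theta\le\phi\le b$. Take $a_f$ proportional to $\phi_f$ on each $\mathrm{In}(i)$.

Let a nonempty set $U$ deviate, and put $Z_e=\sum_t\delta^t(1-x_e(t))\ge0$ and $\rho=\delta r'$. For $i\notin U$ and $e\in\mathrm{Out}(i)$,
$$Z_e=\rho\sum_{f\in\mathrm{In}(i)}a_fZ_f.$$
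By strong connectivity, for every $\rho\in[0,1]$ these equations determine the outsiders' values from the values on the edges leaving $U$. Thus
$$\sum_{f\text{ entering }U}\phi_fZ_f=\sum_{e\text{ leaving }U}\kappa_e(\rho)\,\phi_eZ_e$$
for continuous functions $\kappa_e$. At $\rho=1$, the flow $\phi_eZ_e$ is conserved at every outsider, so $\kappa_e(1)=1$. For $\rho$ close to 1, we therefore have $\kappa_e(\rho)\ge\theta$ for all $U$ and $e$. Then
$$\sum_{f\text{ entering }U}b_fZ_f\ge\sum_{e\text{ leaving }U}c_eZ_e.$$
Each edge inside $U$ adds a further loss of $(b_e-c_e)Z_e\ge0$. So $U$ does not gain. ∎

For individual deviations, constant coefficients admit no efficiently checkable criterion, unless P = NP.

**Proposition 1.** *Given $G$ and rational $b,c$, it is NP-hard to decide whether, for some $\delta$, reciprocation rules of period 1 sustain full cooperation in Nash equilibrium.*

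*Proof.* Full cooperation forces all kindness values to be 1. Take one channel per edge, put $W_{ef}=\sum_s\delta^sr_{e,f}(0,s)$, and define $Z$ as in the previous proof. If only $i$ deviates, then $Z=WZ$ in the rows of the other agents. By (1), her loss is proportional to $\sum_{e\in\mathrm{Out}(i)}\big(\sum_fb_fS_{fe}-c_e\big)Z_e$. The profile is thus an equilibrium if and only if
$$\sum_fb_fS_{fe}\ge c_e\qquad\text{for all }e.\tag{7}$$

It is NP-hard to decide whether a directed graph $D$ has edge-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [14]. We may assume that each path exists separately. Add new agents 1 and 2, the edges $(1,2)$, $(2,1)$, $(t_1,1)$, $(t_2,2)$, and the *entry* edges $(2,s_1)$, $(1,s_2)$. Keep only the strong component of agent 1, and put $\eta=1/(10|E|)$. The edges $(1,2)$ and $(2,1)$ have cost $3/4$ and benefit $1/10$. All other edges have benefit 1 and cost $c_0=\frac1{10}(\eta/|E|)^{|E|}$.

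Suppose that the two paths exist. Extend the first to the edge sequence $(1,2),(2,s_1),\dots,(t_1,1)$, and the second symmetrically. Let each edge of these sequences, except the first, react to its predecessor with coefficient $1-2\eta$. In every row, spread an additional $\eta$ evenly over the sender's incoming edges. Then (7) holds for $(1,2)$ and $(2,1)$, since $(1-2\eta)^{|E|}\ge4/5$. Every other edge lies on a simple cycle, which contributes at least $c_0$ to (7). For $\delta>1-\eta$, the coefficients $W/\delta$ at lag 1 define the required rules.

Conversely, assume (7), and view $W$ as a killed Markov chain on edges. Let $\chi_k(e)$ be the probability that the first entry edge reached from $e$ is the one into $s_k$. Then
$$\chi_1(t_1,1)\ge S_{(t_1,1),(1,2)}\ge\tfrac34-\tfrac1{10}>\tfrac12,$$
and likewise $\chi_2(t_2,2)>1/2$. By the Markov property, some trajectory from $(t_k,k)$ to the entry edge into $s_k$ uses only edges with $\chi_k>1/2$. Reversed, it contains a path from $s_k$ to $t_k$ in $D$. Since $\chi_1+\chi_2\le1$, the two paths are edge-disjoint. ∎

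## 6 Additional Notes

Help may be misperceived. Suppose that the receiver of $e$ learns about $x_e(t)$ only through a private binary signal. The signal equals 1 with probability $\alpha_e+\kappa_ex_e(t)$, where $0<\alpha_e<\alpha_e+\kappa_e<1$, and signals are drawn independently across edges and times. The numbers $\kappa_e$ may be arbitrarily small.

An agent now reacts to *opinions*, which are clipped averages of the previous round's signals.

**Theorem 3.** *With such signals, for every $v\in V$ and $\varepsilon>0$, and every $\delta$ close enough to 1, there is a Nash equilibrium with utilities within $\varepsilon$ of $v$, in which each probability of helping is a convex combination of kindness and opinions. If $G$ is undirected, the utilities of every Nash equilibrium lie in $V$.*

Every sequence of signals has positive probability. Hence each agent's strategy is also optimal at every history she can reach without deviating herself.

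*Proof.* The last claim follows as in Theorem 1(a), with the deviator also simulating signals. For the first, take a scheme as in the proof of Theorem 1(b), with the slots and notation of Lemma 1.

Consider a channel with $J$ slots and signals $Y_1,\dots,Y_J$ in a round. Its opinion $o$ is the number
$$\frac2{J\kappa_e}\sum_{t=1}^J(Y_t-\alpha_e)-1-J^{-1/4},$$
clipped to $[0,1]$. Let $F_j$ be the expected opinion when $j$ actions are 1 and the rest are 0, and put $D=F_J-F_0$.

Before clipping, the mean is $2j/J-1-J^{-1/4}$ and the variance is $O(1/J)$. Hence $F_j=\max(2j/J-1,0)+o(1)$, uniformly in $j$, as $J\to\infty$. In particular, $F_J\to1$ and $D\to1$.

Raising one action from 0 to 1 turns its signal from 0 to 1 with probability $\kappa_e$, and this adds $2/(J\kappa_e)$ before clipping. By Chebyshev's inequality, uniformly in $j$,
$$J(F_{j+1}-F_j)\to0\quad\text{for }j\le J/4,\qquad J(F_{j+1}-F_j)\to2\quad\text{for }3J/4\le j<J.$$
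Between these ranges, $\max(2j/J-1,0)\le j/J-1/4$. Therefore, for large $J$, we have $F_j<F_0+Dj/J$ for all $0<j<J$.

For $\delta$ close to 1, these finitely many strict inequalities persist when $j/J$ is replaced by the discounted average action. The expected opinion is affine in each action. So every sequence of actions in $[0,1]$ with shortfall $z$ satisfies
$$\frac{\mathbb E(1-o)}{D}\ \ge\ \nu+z,\qquad\text{where }\nu=\frac{1-F_J}{D},\tag{8}$$
with equality if the actions are all 0 or all 1.

In round $\tau$, let the sender of $q$ play 0 in all its slots with probability
$$\sum_p\widetilde W_{qp}\,\frac{1-o_p(\tau-1)}{D_p},\qquad o_p(-1)=1,$$
and play 1 in all of them otherwise. She plays 0 in unassigned slots. For large $P$ and $\delta$ close to 1, the coefficients $\widetilde W_{qp}/D_p$ sum to less than 1 in each row, so the rule has the stated form. Without deviations, the expected shortfalls are at most $\max_p\nu_p/(1-\rho)$, which tends to 0 with $P$. The utilities are therefore close to $v$.

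Now let $i$ use any strategy, and define $Z$ from the expected shortfalls. Signals on her outgoing edges affect nobody's actions before the next round, so her actions within a round cannot depend on them. Thus (8) applies conditionally on her actions. Let $d_q(\tau)\ge0$ be its expected slack, and put $\Delta_q=h_q\sum_\tau\delta^{\tau P}d_q(\tau)$. This vanishes for every sender who follows her rule.

For $q$ not sent by $i$, we have $Z_q=\sum_pW_{qp}(Z_p+\Delta_p)+\text{const}$. By (1), $Z_p=\sum_qS_{pq}(Z_q+\Delta_q)+\text{const}$ for each $p$ that she receives. By (2), her utility divided by $1-\delta$ is a constant, minus $\sum_qc_qw_q\Delta_q$, minus her expected discounted cost in unassigned slots. Her rule makes both deductions zero, so it is optimal. ∎

## 7 Related Work

The argument for Theorem 1(a) is the familiar one that an agent can block the information passing through her. It underlies the role of 2-connectedness in the work of Renault and Tomala [9], Wolitzky [10] and Benso [11], whose results cover more general stage games than ours. Lippert and Spagnolo [15] showed that cycles can support relations that are not bilaterally enforceable. Nava and Piccione [16] constructed efficient sequential equilibria without communication for two-action games on uncertain networks. To our knowledge, Theorem 1(b) is the first result showing that monotone linear reactions attain the whole set $V$ on arbitrary networks.

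Making an agent indifferent through the others' reactions comes from [3, 4, 12]. Takahashi [17] used it for community enforcement when partners' past play is observable. The opinions in Section 6 adapt Matsushima's review strategies [18], and Lemma 3 is a variant of generalized flow decomposition [19]. The main new ingredient is Lemma 2, which gives exact incentives to the very actions that carry the reactions.

The conserved flow in Theorem 2 parallels the left eigenvector that yields the common limit in [1]. The circulation can be read as a price system, much as eigenvectors are in Elliott and Golub's theory of public goods [20].

## 8 Conclusions and Future Work

With linear costs and benefits, patient agents lose arbitrarily little by restricting themselves to periodic reciprocation. This holds in comparison with all pure equilibria on any network, and with all equilibria on an undirected one. A designer can find the best enforceable pattern of help by linear programming and approach it with rules that nobody gains by breaking. Reacting to third parties is essential here: in Example 1, it is what makes teaching the novice enforceable.

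We have not bounded the period or the required patience, and the coefficients depend on the whole network. It would be valuable to find polynomial bounds, or a way for agents to learn the coefficients locally. The incentives in Theorems 1 and 3 rest on indifference, so their robustness to privately known costs deserves study. Finally, Theorem 1(a) does not cover randomized equilibria on directed graphs, where secret signals may enforce more.
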